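# How Unstable Can Cooperatable Single-Input Agents Be? Sharp Growth Orders Over a Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines, up to constant factors, how unstable a single-input discrete-time agent of order $n$ can be if a common static gain is to synchronize a network of its copies. The directed graph is fixed and has a spanning tree, and its Laplacian has $q$ distinct nonzero eigenvalues. Instability is measured by the Mahler measure, the product of the moduli of the unstable eigenvalues. The known sufficient condition bounds this product by a constant of the graph. We prove that, when stable modes are allowed, the supremum over all such agents has exact order $n^{1/(q-2)}$ for $q\ge3$, has exact order $(1.7916\ldots)^n$ for $q=2$, and is infinite for $q=1$. If $q\ge3$ and the closed-loop spectral radius must be below $\varrho$, the order is $\min\{n,(1-\varrho)^{-1}\}^{1/(q-2)}$. The implied constants depend only on the Laplacian spectrum. The orders in $n$ also hold for the quantized-observer protocols of Meng, Li and Zhang, under their uniform bounds on gains, scaling factor and quantization errors.

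**Index Terms.** Multi-agent system, cooperatability, simultaneous stabilization, Mahler measure, value distribution.

## I. Introduction

A basic question in the coordination of multi-agent systems is which agent dynamics can be synchronized over a given graph. For identical linear agents $(A,B)$ with a common gain $K$, this is a simultaneous stabilization problem: $A-\lambda BK$ must be stable for every nonzero Laplacian eigenvalue $\lambda$ ([1], [2]). Meng, Li and Zhang [3] showed that the same condition governs digital networks with unmeasurable states. Together with detectability, it is sufficient for coordination by finite-level quantized observers, and it is necessary when the protocol parameters and quantization errors obey uniform bounds.

For single-input agents, the explicit criteria compare the Mahler measure $M(A)$ with a constant $M_0$ of the graph. You and Xie [2] proved that controllability and $M(A)<M_0$ are necessary and sufficient when $A$ has no stable eigenvalue. Theorem 2 of [3] extends the sufficiency to stabilizable agents with stable modes. Gu *et al.* [4] relaxed the condition for undirected graphs by adding a dynamic filter, an improvement related to gain margin theory [5].

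These criteria leave open how large $M(A)$ can be when stable modes are present. A graph has only finitely many eigenvalues, so a gain need not work on a whole interval. Stabilization of finitely many plants is known to be a problem about functions that omit values ([6], [7]). The extremal functions in the examples of [7] are transcendental, and they are approximated there with no bound on the degree. Recently, Zeng *et al.* [8] studied what controller memory gains for pairs of plants, and noted that the general quantitative relation is open.

In this note, we find the exact order of the largest possible $M(A)$ as a function of the agent order and the convergence rate. The result shows how far Theorem 2 of [3] is from having a converse. On every graph with a spanning tree, single-input agents with arbitrarily large $M(A)$ can be coordinated. However, if there are $q\ge3$ distinct nonzero Laplacian eigenvalues, such agents need order at least a constant times $M(A)^{q-2}$, and this order is attained. The exponent depends on the number of eigenvalues and not on their ratio.

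The upper bound comes from the universal covering of the sphere with $q$ punctures, whose growth is classical [9]. The main work is the matching construction, which replaces the covering map by polynomials without losing a logarithmic factor in the degree. It uses counting of disjoint horodiscs as in [10], discretization of logarithmic potentials as in [11], and matrix spectral factorization.

*Notation.* $\mathbb D$ is the open unit disc, $\|\cdot\|$ is the Euclidean or induced norm, and $\rho(\cdot)$ is the spectral radius. We write
$$\langle f\rangle_r=\frac1{2\pi}\int_0^{2\pi}f(re^{i\theta})\,d\theta,\qquad f^\sharp(\zeta)=\overline{f(\bar\zeta)},$$
and call $f$ *real* if $f^\sharp=f$. $H^1$ is the Hardy space. The letter $c$ denotes positive constants that depend only on the Laplacian spectrum and may change from line to line. We write $X\lesssim Y$ for $X\le cY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

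## II. Problem Formulation

Consider $N\ge2$ single-input agents
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $C\in\mathbb R^{p\times n}$. They communicate over a directed graph $\mathscr G$ with weights $a_{ij}\ge0$. Throughout, $\mathscr G$ has a spanning tree. Let $\Lambda$ be the set of distinct nonzero eigenvalues of its Laplacian, and let $q=|\Lambda|$. The set $\Lambda$ is closed under conjugation.

The protocols of [3] have the form
$$\begin{aligned}
\hat x_j(t+1)&=A\hat x_j(t)+B\hat u_j(t)+\gamma^tG\,Q\big(\gamma^{-t}(y_j(t)-C\hat x_j(t))\big),\\
\hat u_j(t+1)&=\hat u_j(t)+\gamma^tQ_u\big(\gamma^{-t}(u_j(t+1)-\hat u_j(t))\big),\\
u_i(t)&=K\sum_j a_{ij}(\hat x_j(t)-\hat x_i(t)).
\end{aligned}\tag{2}$$
Here $0<\gamma<1$, and $Q$, $Q_u$ are finite-level uniform quantizers with step at most one. Only their outputs are transmitted.

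The network is *locally cooperatable* if, for each bounded set of initial values, some protocol (2) drives all $x_j-\hat x_j$ and all $x_i-x_j$ to zero. We call it *uniformly cooperatable* if, in addition, $\|G\|$, $\|K\|$, $(1-\gamma)^{-1}$ and the quantization errors can be bounded independently of that set.

If $A$ has eigenvalues $\mu_1,\dots,\mu_n$, put $M(A)=\prod_k\max\{1,|\mu_k|\}$. For $\varrho\in(0,1]$, consider the requirement
$$\rho(A-\lambda BK)<\varrho\quad\text{for all }\lambda\in\Lambda.\tag{3}$$
We study
$$\mathcal M(n,\varrho)=\sup\{M(A):\ A\in\mathbb R^{n\times n}\text{ satisfies (3) for some }B\in\mathbb R^{n\times1},\ K\in\mathbb R^{1\times n}\}.$$

**Remark 1.** With exact communication of states, the disagreement modes are governed by the matrices $A-\lambda BK$. Thus $\mathcal M(n,\varrho)$ is also the instability limit for ordinary consensus with convergence factor below $\varrho$.

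## III. Main Results

We recall three assumptions from [3].

**A1)** Condition (3) holds with $\varrho=1$ for some $K$.

**A2)** $(A,C)$ is detectable.

**A1′)** $(A,B)$ is stabilizable and $M(A)<M_0:=\big(\min_{\omega\in\mathbb R}\max_{\lambda\in\Lambda}|1-\omega\lambda|\big)^{-1}$.

Theorem 2 of [3] states that A1′) implies A1). Theorem 1 of [3], with its proof, shows that A1) and A2) imply uniform cooperatability. Theorem 3 of [3] gives the converse.

We first express the problem through polynomials. For $x\in\mathbb C^2$, let $\ell_\lambda(x)=x_1+\lambda x_2$. For distinct $\lambda,\mu\in\Lambda$,
$$\|x\|\asymp|\ell_\lambda(x)|+|\ell_\mu(x)|.\tag{4}$$
Call a pair of functions $v=(a,b)^T$ *admissible* on a disc centered at $0$ if $v(0)=(1,0)^T$ and none of the functions $p_\lambda=\ell_\lambda(v)$, $\lambda\in\Lambda$, vanishes on that disc.

Since $BK$ has rank at most one,
$$\det\big(I-\zeta(A-\lambda BK)\big)=a(\zeta)+\lambda b(\zeta),\tag{5}$$
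where $a=1+\sum_{k=1}^na_k\zeta^k$ and $b=\sum_{k=1}^nb_k\zeta^k$ are real. Every such pair arises from a controllable agent. Indeed, take $A$ with ones on the superdiagonal, last row $-(a_n,\dots,a_1)$ and zeros elsewhere, and take $B=(0,\dots,0,1)^T$, $K=(b_n,\dots,b_1)$. This agent is observable with $C=(1,0,\dots,0)$.

Condition (3) says exactly that $(a,b)^T$ is admissible on $|\zeta|\le1/\varrho$. Jensen's formula gives
$$\log M(A)=\langle\log|a|\rangle_1\le\langle\log|a|\rangle_r+(\deg a)\log\frac1r,\qquad0<r\le1.\tag{6}$$

Below, $(1-\varrho)^{-1}=\infty$ when $\varrho=1$. Theorems 1 and 2 are proved in the Appendix.

**Theorem 1.** *Let $q\ge3$. There is $c_1>0$, depending only on $\Lambda$, such that every single-input agent of order $n$ that satisfies (3) for some $K$ has*
$$M(A)\le c_1\min\{n,(1-\varrho)^{-1}\}^{1/(q-2)}.$$

The next theorem shows that this bound is sharp for every such graph, including those with nonreal Laplacian eigenvalues.

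**Theorem 2.** *Let $q\ge3$. There is $c_2>0$, depending only on $\Lambda$, with the following property. For all $n\ge1$ and $\varrho\in(0,1]$, there are a controllable single-input pair $(A,B)$ of order $n$ and a real gain $K$ that satisfy (3) and*
$$M(A)\ge c_2\min\{n,(1-\varrho)^{-1}\}^{1/(q-2)}.$$

**Remark 2.** By [2], an agent satisfying A1) with $M(A)\ge M_0$ must have stable modes. Theorem 2 therefore shows that stable modes cannot be discarded when proving necessary conditions: deleting them can destroy A1). The theorem constructs the whole agent. It does not say that a prescribed unstable part can be rescued by adding stable modes.

**Remark 3.** Theorem 1 also limits dynamic protocols. Replace $K$ by a common proper linear filter of order $d$ acting on the relative states. The closed-loop determinant still has the form (5), with degree at most $n+d$, and the Mahler measure at $\lambda=0$ is at least $M(A)$. For $q\ge3$, stability of the disagreement modes therefore requires $n+d\gtrsim M(A)^{q-2}$.

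The remaining graphs behave differently. Define
$$\beta(\varrho)=\exp\Big(\frac2\pi\sum_{k\ge0}\frac{(-1)^k\varrho^{2k+1}}{(2k+1)^2}\Big).$$
The value $\beta(1)=1.7916\ldots$ is the constant in Boyd's inequality for factors of polynomials [12].

**Theorem 3.** *If $q=1$, then $\mathcal M(n,\varrho)=\infty$. If $q=2$, then $\mathcal M(n,\varrho)\asymp\beta(\varrho)^n$, uniformly in $n\ge1$ and $\varrho\in(0,1]$.*

**Proof:** If $q=1$, the single eigenvalue is real and pole placement applies to every controllable pair. Now let $\Lambda=\{\lambda,\mu\}$, so that $a=(\mu p_\lambda-\lambda p_\mu)/(\mu-\lambda)$.

Under (3), write $p_\lambda=\prod_{k=1}^n(1-\alpha_k\zeta)$ and $p_\mu=\prod_{k=1}^n(1-\alpha_k'\zeta)$ with $|\alpha_k|,|\alpha_k'|<\varrho$. Then
$$\log M(A)\le c+\sum_kI(\alpha_k,\alpha_k'),\qquad I(\alpha,\alpha')=\big\langle\log\max\{|1-\alpha\zeta|,|1-\alpha'\zeta|\}\big\rangle_1 .$$
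The function $I$ is subharmonic in each variable and invariant under a common rotation. To maximize it, we may thus take $\alpha=\varrho e^{i\phi}$ and $\alpha'=\bar\alpha$ with $0\le\phi\le\pi$. Then
$$I=\frac1\pi\int_\phi^{\phi+\pi}\log|1-\varrho e^{i\theta}|\,d\theta .$$
The integrand decreases with $\cos\theta$, so the maximum occurs at $\phi=\pi/2$. Termwise integration gives the value $\log\beta(\varrho)$, which proves the upper bound.

For the lower bound, let $0<s<\varrho$. Put $\alpha=s$ if $\Lambda$ is real, and $\alpha=is$ otherwise. The choice $p_\lambda=(1-\alpha\zeta)^n$, $p_\mu=(1+\alpha\zeta)^n$ defines a real pair satisfying (3). If $ns\le1$, then $\beta(s)^n\le(1+s)^n\le e\le eM(A)$.

If $ns>1$, write $\alpha\zeta=se^{i\theta}$ on the unit circle and put $x=\cos\theta$. Then
$$F(x):=\log\Big|\frac{\mu p_\lambda}{\lambda p_\mu}\Big|=\log\Big|\frac\mu\lambda\Big|-n\operatorname{artanh}\frac{2sx}{1+s^2}.$$
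Since $F'\le-1$ on $[-1,1]$, there is $x_0\in[-1,1]$ with $|F(x)|\ge|x-x_0|$ there. Hence
$$|a|\gtrsim(1-e^{-|F|})\max\{|p_\lambda|,|p_\mu|\}\gtrsim|\cos\theta-x_0|\max\{|p_\lambda|,|p_\mu|\}.$$
The mean of $\log|\cos\theta-x_0|$ is $-\log2$, and $I(\alpha,-\alpha)=\log\beta(s)$. So $M(A)\gtrsim\beta(s)^n$ in both cases. Let $s\uparrow\varrho$. ∎

We can now return to digital networks.

**Theorem 4.** *Over a fixed graph with a spanning tree, consider all single-input agents (1) of order $n$ whose network is uniformly cooperatable. The supremum of $M(A)$ is infinite if $q=1$, is $\asymp\beta(1)^n$ if $q=2$, and is $\asymp n^{1/(q-2)}$ if $q\ge3$. It is unchanged if the agents must be single-output, controllable and observable.*

**Proof:** Uniform cooperatability is equivalent to A1) and A2). The realization given after (5) is single-output, controllable and observable. Both suprema therefore equal $\mathcal M(n,1)$, and Theorems 1–3 apply. ∎

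**Remark 4.** The finiteness of $\Lambda$ is essential. Suppose that $A-\lambda BK$ is stable for every $\lambda$ in an interval $[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. The gain margin argument (cf. [4], [5]) then gives, for all $n$,
$$M(A)\le\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}}.\tag{7}$$
To see this, compose $-a/b$ with the conformal map of $\hat{\mathbb C}\setminus[\lambda_-,\lambda_+]$ onto $\mathbb D$ that fixes $0$, and apply Jensen's formula. So the very unstable agents above rely on accurate knowledge of the Laplacian spectrum.

## IV. Numerical Example

Take four agents, and let agent $i$ receive from every agent $j<i$ with weight one. Then $\Lambda=\{1,2,3\}$. Assumption A1′) requires $M(A)<2$, and the interval bound (7) equals $2+\sqrt3\approx3.73$.

Let $A_0$ be the $6\times6$ companion matrix with last row $(-1,6,-3,4,-3,6)$. Let $B=(0,\dots,0,1)^T$ and $K_0=(0,3,0,2,0,3)$. The characteristic polynomial of $A_0-\lambda BK_0$ is
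$$\chi_\lambda(z)=(z^2+1)^3+(\lambda-2)(3z^5+2z^3+3z).$$
In particular,
$$\chi_1=(z-1)^4(z^2+z+1),\quad\chi_2=(z^2+1)^3,\quad\chi_3=(z+1)^4(z^2-z+1).$$
With $A=0.95A_0$ and $K=0.95K_0$, all three closed-loop matrices have spectral radius $0.95$.

For $x=z+z^{-1}$ we have $z^{-3}\chi_0(z)=x^3-6x^2+8$. The only root of this cubic outside $[-2,2]$ is $2+4\cos(\pi/9)$. Thus $A$ has one unstable eigenvalue, and $M(A)\approx5.30$ exceeds both bounds. With $C=(1,0,\dots,0)$, the network is uniformly cooperatable.

## V. Conclusion

For single-input agents over a fixed graph with a spanning tree, we determined the largest Mahler measure compatible with simultaneous stabilizability, up to constants depending on the Laplacian spectrum. It is unbounded in the agent order, so no bound on $M(A)$ alone is necessary for cooperatability. With $q\ge3$ distinct nonzero eigenvalues, reaching Mahler measure $M$ requires order $n\gtrsim M^{q-2}$ and stability margin $1-\varrho\lesssim M^{-(q-2)}$. Suitable agents attain both orders at once.

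We have not identified the best constants. The multi-input case also remains to be studied. There the determinant (5) is no longer affine in $\lambda$, and the covering argument does not apply directly.

## Appendix

Throughout, $q\ge3$. Let $\Omega=\hat{\mathbb C}\setminus\{-1/\lambda:\lambda\in\Lambda\}$. Let $\varphi:\mathbb D\to\Omega$ be the universal covering map with $\varphi(0)=0$ and $\varphi'(0)>0$. By uniqueness, $\varphi$ is real. We use standard facts on subordination and $H^1$ from [13], and the following two classical results.

**Lemma A.1.**

*(i) (Cusps; [9], [14, §4.4].) Each puncture of $\Omega$ has a local coordinate $\kappa$, centered there, with the following property. For all large $t_0$, each component of $\varphi^{-1}\{0<|\kappa|\le e^{-t_0}\}$ is a horodisc $\{\operatorname{Im}\tau\ge t_0\}$ on which $\kappa\circ\varphi=e^{i\tau}$. Here $\tau$ is a Möbius map of $\mathbb D$ onto the upper half-plane. The function $|\kappa|$ is determined by the hyperbolic metric of $\Omega$.*

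*(ii) (Matrix Fejér–Riesz theorem; [15].) A matrix trigonometric polynomial of degree $d$ that is positive definite on the unit circle equals $T_0^*T_0$ there, for a square matrix polynomial $T_0$ of degree at most $d$ that is invertible on $\overline{\mathbb D}$.*

Fix $t_0$ so large that the $q$ neighborhoods in (i) are disjoint and omit $0$ and $\infty$. Their preimages form a conjugation-invariant family of disjoint horodiscs
$$H_j=\{k_j\ge1\},\qquad k_j(z)=\frac{\operatorname{Im}\tau_j(z)}{t_0}=h_j\frac{1-|z|^2}{|z-\xi_j|^2},$$
where $|\xi_j|=1$ and $0<h_j<1$.

Write $\varphi=V_2/V_1$, where $V=(V_1,V_2)^T$ is holomorphic, nowhere zero, and $V(0)=(1,0)^T$. The functions $P_\lambda=\ell_\lambda(V)$ have no zeros. After dividing $V$ by a $q$th root of their product, we may assume $\prod_\lambda P_\lambda=1$. This identity determines a lift of $\varphi$ up to a constant $q$th root of unity. Hence $V$ is real, and each deck transformation multiplies $V$ by such a root.

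The Wronskian $W=V_1V_2'-V_1'V_2$ has no zeros, because $\varphi$ is locally injective. Put $Y=(1-|z|^2)\,|W|\,\|V\|^{q-2}$, so that
$$(q-2)\log\|V\|=\log\frac1{1-|z|^2}+\log Y-\log|W|.\tag{A.1}$$

**Lemma A.2.** *Uniformly in $j$, $\lambda\in\Lambda$ and $\varepsilon\in(0,1)$,*
$$Y\asymp k_j\ \text{ on }H_j,\qquad Y\asymp1\ \text{ outside }\textstyle\bigcup_jH_j,\tag{A.2}$$
$$|P_\lambda'/P_\lambda|\lesssim Y/(1-|z|^2),\tag{A.3}$$
$$\sum_{h_j\ge\varepsilon}(h_j/\varepsilon)^{3/4}\lesssim1/\varepsilon.\tag{A.4}$$

**Proof:** The function $Y$ is invariant under deck transformations, so it descends to a positive continuous function on $\Omega$. This gives $Y\asymp1$ outside the horodiscs. On $H_j$,
$$Y=\frac{(1-|z|^2)\,|\varphi'|\,(1+|\varphi|^2)^{q/2-1}}{\prod_\lambda|1+\lambda\varphi|}.$$
The denominator is $\asymp e^{-\operatorname{Im}\tau_j}$, and $|\varphi'|\asymp e^{-\operatorname{Im}\tau_j}|\tau_j'|$. Since $(1-|z|^2)|\tau_j'|=2\operatorname{Im}\tau_j$, we obtain (A.2).

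Next, $P_\lambda'/P_\lambda-P_\mu'/P_\mu=(\lambda-\mu)W/(P_\lambda P_\mu)$. Sum over $\mu$. The normalization gives $\sum_\mu P_\mu'/P_\mu=0$ and $|P_\lambda P_\mu|^{-1}\lesssim\|V\|^{q-2}$ for $\mu\ne\lambda$. This proves (A.3).

Finally, $H_j$ has diameter $2h_j/(1+h_j)>h_j$. If $h_j\ge t$, it contains a disc of diameter $t$ tangent to the unit circle. These discs are disjoint and lie in an annulus of area at most $2\pi t$. So $\#\{j:h_j\ge t\}\le8/t$. Summing over the ranges $2^m\varepsilon\le h_j<2^{m+1}\varepsilon$ gives (A.4). ∎

**Proof of Theorem 1:** We first show that
$$(q-2)\langle\log\|V\|\rangle_r\le\log\frac1{1-r}+c,\qquad0<r<1.\tag{A.5}$$
Since $\log|W|$ is harmonic, by (A.1) it suffices to bound $\langle\log Y\rangle_r$ above. We may assume $\varepsilon=1-r\le1/2$.

By (A.2), $\log Y\le c+\sum_j\log^+k_j$. On $|z|=r$ we have $k_j\le2h_j/\varepsilon$, so only indices with $h_j\ge\varepsilon/2$ contribute. Also $k_j(r\xi_je^{i\theta})\lesssim h_j\varepsilon/\theta^2$ for $|\theta|\le\pi$. Using $\int_{\mathbb R}\log^+(s/\theta^2)\,d\theta=4\sqrt s$ and (A.4), we get
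$$\sum_j\langle\log^+k_j\rangle_r\lesssim\sum_{h_j\ge\varepsilon/2}\sqrt{h_j\varepsilon}\le\varepsilon\sum_{h_j\ge\varepsilon/2}(2h_j/\varepsilon)^{3/4}\lesssim1.$$
This proves (A.5).

Now let $v=(a,b)^T$ be holomorphic and admissible on $\mathbb D$. The function $b/a$ maps $\mathbb D$ into $\Omega$, so it equals $\varphi\circ\psi$ for a holomorphic $\psi:\mathbb D\to\mathbb D$ with $\psi(0)=0$. Thus $v=s\,(V\circ\psi)$, where $s$ is holomorphic, has no zeros, and $s(0)=1$. Since $\log\|V\|$ is subharmonic, Littlewood's subordination theorem gives
$$\langle\log|a|\rangle_r\le\langle\log\|V\circ\psi\|\rangle_r\le\langle\log\|V\|\rangle_r\le\frac1{q-2}\log\frac1{1-r}+c.\tag{A.6}$$
Apply this to the pair in (5) with $r=n/(n+1)$. By (6), $M(A)\lesssim n^{1/(q-2)}$. If $\varrho<1$, also apply (A.6) to $v(\zeta/\varrho)$ with $r=\varrho$. This gives $M(A)\lesssim(1-\varrho)^{-1/(q-2)}$. ∎

Two more lemmas are needed for Theorem 2. The first produces a nearly extremal holomorphic pair with small logarithmic derivatives. The second converts the size of those derivatives into a polynomial degree.

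**Lemma A.3.** *For each $\varepsilon\in(0,1/2]$ there is a real pair $v$, holomorphic on $\mathbb D$ and continuous and admissible on $\overline{\mathbb D}$, such that each $p_\lambda'/p_\lambda$ lies in $H^1$ and*
$$\langle|p_\lambda'/p_\lambda|\rangle_1\lesssim\frac1\varepsilon,\qquad(q-2)\langle\log\|v\|\rangle_1\ge\log\frac1\varepsilon-c.$$

**Proof:** We restrict $V$ to a disc from which the deep parts of the cusps are removed. Let $J=\{j:h_j\ge\varepsilon\}$, a finite set. For $j\in J$, put $t_j=(h_j/\varepsilon)^{1/2}$ and $F_j=\{k_j\ge t_j\}\subset H_j$. Define
$$U=\{|z|<1-\varepsilon\}\setminus\bigcup_{j\in J}F_j .$$
The horodiscs $F_j$ are disjoint and omit $0$. Each has diameter greater than $h_j/t_j\ge\varepsilon$, so it cuts one lens from the disc $|z|<1-\varepsilon$. Hence $U$ is a Jordan domain bounded by finitely many circular arcs. It contains $0$ and is symmetric under conjugation.

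Let $\psi:\mathbb D\to U$ be the Riemann map with $\psi(0)=0$ and $\psi'(0)>0$. It is real, extends to a homeomorphism of the closures, and has $\psi'\in H^1$. Set $v=V\circ\psi$. Only the two estimates remain to be checked.

*Logarithmic derivatives.* By (A.3),
$$\langle|p_\lambda'/p_\lambda|\rangle_1\lesssim\int_{\partial U}\frac{Y\,|dz|}{1-|z|^2}.$$
For $j\notin J$ we have $k_j<2$ on $\overline U$. The part of $\partial U$ outside $\bigcup_{j\in J}H_j$ therefore contributes $\lesssim1/\varepsilon$.

For $j\in J$, the set $\partial U\cap H_j$ lies on two circles. On it, $k_j\le t_j$ and $1-|z|^2\ge\varepsilon$, so $|z-\xi_j|\ge d_j:=(h_j\varepsilon/t_j)^{1/2}$. Any circle has length at most $2\pi t$ inside a disc of radius $t$. With (A.2), the contribution of this set is therefore
$$\lesssim h_j\int_{\partial U\cap H_j}\frac{|dz|}{|z-\xi_j|^2}\le\frac{8\pi h_j}{d_j}=8\pi(h_j/\varepsilon)^{3/4}.$$
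The first estimate follows from (A.4).

*Growth.* Let $\omega$ be the harmonic measure of $U$ at $0$, and let $E_j=\partial U\cap F_j$. The positive harmonic function $k_j$ equals $t_j$ on $E_j$, so
$$\omega(E_j)\le k_j(0)/t_j=(h_j\varepsilon)^{1/2}.$$
From $k_j\le4h_j/(1-|z|^2)$ we get $1-|z|^2\le4(h_j\varepsilon)^{1/2}$ on $E_j$. On the rest of $\partial U$, $1-|z|^2\le2\varepsilon$. By (A.4),
$$\int\Big(\frac{1-|z|^2}\varepsilon\Big)^{1/2}d\omega\le\sqrt2+2\varepsilon\sum_{j\in J}(h_j/\varepsilon)^{3/4}\lesssim1.$$
Jensen's inequality now gives $\int\log\frac1{1-|z|^2}\,d\omega\ge\log\frac1\varepsilon-c$. Integrate (A.1) against $\omega$. Since $Y\gtrsim1$ and $\int\log|W|\,d\omega=\log|W(0)|$, the second estimate follows. ∎

**Lemma A.4.** *Let $v$ be real, holomorphic on $\mathbb D$, and continuous and admissible on $\overline{\mathbb D}$. Suppose that $p_\lambda'/p_\lambda\in H^1$ and $\langle|p_\lambda'/p_\lambda|\rangle_1\le\nu$ for all $\lambda\in\Lambda$, where $\nu\ge4$. Then there is a real polynomial pair $(\tilde a,\tilde b)^T$ of degree $\lesssim\nu$, admissible on $\overline{\mathbb D}$, with*
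$$\langle\log|\tilde a|\rangle_1\ge\langle\log\|v\|\rangle_1-c.$$

**Proof:** *Step 1: Rational weights.* Fix $\lambda$ and put $u(\theta)=\pi^{-1}\operatorname{Re}\big[e^{i\theta}(p_\lambda'/p_\lambda)(e^{i\theta})\big]$. Comparison of Fourier coefficients gives
$$-\log|p_\lambda(\zeta)|=\int_0^{2\pi}\Phi_\zeta(\theta)u(\theta)\,d\theta,\qquad\Phi_\zeta(\theta)=\log|1-\zeta e^{-i\theta}|.$$
Since $\int\Phi_\zeta\,d\theta=0$, we may replace $u\,d\theta$ by $\sigma^+-\sigma^-$, where $\sigma^\pm$ has density $u^\pm$ plus a constant in $[\nu,\nu+1]$. Choose the constants so that both total masses are integers. These masses are $\lesssim\nu$.

For $\sigma=\sigma^\pm$, divide $[0,2\pi]$ into consecutive intervals $I_k$ of mass one. Each has length at most $1/\nu$. Let $\theta_k$ be the $\sigma$-barycenter of $I_k$. We have $|\Phi_\zeta''(\theta)|\le|e^{i\theta}-\zeta|^{-2}$. If $|\zeta|\le1-1/\nu$, then $|e^{i\theta}-\zeta|$ varies by at most a factor of two on $I_k$. Taylor's formula at $\theta_k$, whose linear term integrates to zero, yields
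$$\Big|\int\Phi_\zeta\,d\sigma-\sum_k\Phi_\zeta(\theta_k)\Big|\le\frac2\nu\int_0^{2\pi}\frac{d\theta}{|e^{i\theta}-\zeta|^2}\le4\pi .$$
Let $g_\lambda$ be the product $\prod_k(1-\zeta e^{-i\theta_k})$ for $\sigma^+$, divided by the corresponding product for $\sigma^-$. It is rational of degree $\lesssim\nu$, and on $|\zeta|\le1-1/\nu$,
$$e^{-8\pi}\le|g_\lambda p_\lambda|\le e^{8\pi}.\tag{A.7}$$

From now on, replace $\zeta$ by $(1-2/\nu)\zeta$ in $v$, $p_\lambda$ and $g_\lambda$. Then (A.7) holds on $|\zeta|\le R:=1+1/\nu$. By (4), $\|v'\|/\|v\|\lesssim\sum_\lambda|p_\lambda'/p_\lambda|$, so this dilation changes $\langle\log\|v\|\rangle_1$ by at most $c$.

*Step 2: Factorization.* Let $S(\zeta)$ be the $q\times2$ matrix with rows $g_\lambda(\zeta)(1,\lambda)$. On $|\zeta|\le R$ it has rank two, and
$$\|Sx\|\asymp\max_\lambda\frac{|\ell_\lambda(x)|}{|p_\lambda|},\qquad\|Sv\|\lesssim1.\tag{A.8}$$
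Write $S=S_0/d$ with polynomials of degree $\lesssim\nu$, where the scalar $d$ has no zeros on $|\zeta|\le R$. Apply Lemma A.1(ii) to $S_0^*S_0$ and put $T=T_0/d$. Then $\|Tx\|=\|Sx\|$ on the unit circle.

The rational matrix $\Theta=ST^{-1}$ is holomorphic on $\overline{\mathbb D}$ and isometric on the circle. Hence $\|\Theta\|\le1$ on $\overline{\mathbb D}$. The identity
$$T(\zeta)=\Theta(1/\bar\zeta)^*S(\zeta)$$
holds on the circle, and therefore holds as an identity of rational matrices. It gives $\|Tv\|\le\|Sv\|\lesssim1$ on $|\zeta|=R$. So $f=Tv$ is bounded by $c$ on $|\zeta|\le R$. Cauchy's estimate then gives $\|f'\|\lesssim\nu$ on the unit circle.

*Step 3: Approximation.* Put $\delta=e^{-8\pi}/4$. Convolve $f$ with a Jackson kernel, that is, a nonnegative trigonometric polynomial of degree at most $m$ with mean one and first absolute moment $O(1/m)$. The uniform error on the circle is $\lesssim\nu/m$. We thus obtain a polynomial vector $f_1$ of degree $\lesssim\nu$ with $f_1(0)=f(0)$ and $\|f_1-f\|\le\delta$ on the circle.

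For $w\in\mathbb C^2$ with $\|w\|\le\delta$, define
$$v_w=T^{-1}(f_1+\zeta w),\qquad\tilde v_w=\tfrac12(v_w+v_w^\sharp).$$
On the circle, $\|S(v_w-v)\|=\|f_1-f+\zeta w\|\le2\delta$. By (A.7) and the maximum principle,
$$|\ell_\lambda(v_w)/p_\lambda-1|\le\tfrac12\quad\text{on }\overline{\mathbb D},\qquad\lambda\in\Lambda.$$
Since $v$ is real and $\bar\Lambda=\Lambda$, the same inequalities hold for $v_w^\sharp$, and hence for $\tilde v_w$. Also $\tilde v_w(0)=(1,0)^T$. Thus every $\tilde v_w$ is a real rational pair that is admissible on $\overline{\mathbb D}$.

*Step 4: Choice of $w$.* Let $\eta(\zeta)$ be the first row of $T(\zeta)^{-1}$. Fix $|\zeta|=1$, so that
$$\|\eta(\zeta)\|=\max_{x\ne0}\frac{|x_1|}{\|S(\zeta)x\|}.$$
Choose $\lambda$ minimizing $|p_\lambda(\zeta)|$, and take $x=(\lambda,-1)^T$. Then $\ell_\lambda(x)=0$, while (4) gives $|p_\mu(\zeta)|\gtrsim\|v(\zeta)\|$ for $\mu\ne\lambda$. By (A.8), $\|Sx\|\lesssim1/\|v\|$. As $\lambda\neq0$, it follows that
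$$\|\eta(\zeta)\|\gtrsim\|v(\zeta)\|.\tag{A.9}$$

The first component of $\tilde v_w(\zeta)$ has the form
$$a_w(\zeta)=a_0(\zeta)+\tfrac\zeta2L(w),\qquad L(w)=\eta(\zeta)w+\eta^\sharp(\zeta)\bar w .$$
Since $2\eta(\zeta)w=L(w)-iL(iw)$, one of the real linear forms $\operatorname{Re}L$, $\operatorname{Im}L$ on $\mathbb R^4$ has norm at least $\|\eta(\zeta)\|/2$.

Draw $w$ uniformly from the ball $\|w\|\le\delta$. For a real linear form $l$ of norm one, $l(w)$ has a bounded density that does not depend on $l$. Hence $\mathbb E\log|s+l(w)|\ge-c$ for all real $s$. With (A.9), this gives
$$\mathbb E\log|a_w(\zeta)|\ge\log\|v(\zeta)\|-c.$$
By Fubini's theorem, some $w$ satisfies $\langle\log|a_w|\rangle_1\ge\langle\log\|v\|\rangle_1-c$.

Finally, multiply this $\tilde v_w$ by
$$D=\det T_0\,(\det T_0)^\sharp/|\det T_0(0)|^2 .$$
The product is a real polynomial pair of degree $\lesssim\nu$. Since $D(0)=1$ and $D$ has no zeros on $\overline{\mathbb D}$, the pair remains admissible and $\langle\log|D|\rangle_1=0$. ∎

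**Proof of Theorem 2:** Lemmas A.3 and A.4 give a constant $c_0\ge1$ with the following property. For each $\varepsilon\in(0,1/2]$ there is a real polynomial pair $(a,b)^T$ of degree at most $c_0/\varepsilon$, admissible on $\overline{\mathbb D}$, with
$$(q-2)\langle\log|a|\rangle_1\ge\log(1/\varepsilon)-c.$$

Let $m=\lfloor\min\{n,(1-\varrho)^{-1}\}\rfloor\ge1$. If $m<2c_0$, the pair $a=1$, $b=0$ gives $M(A)=1$, which suffices for small $c_2$.

Otherwise take $\varepsilon=c_0/m$. The pair $(a(\varrho\zeta),b(\varrho\zeta))^T$ has degree at most $m\le n$ and is admissible on $|\zeta|\le1/\varrho$. Realize it in order $n$ as described after (5). Then $(A,B)$ is controllable and (3) holds. Since $\varrho^m\ge(1-1/m)^m\ge1/4$, inequality (6) gives
$$\log M(A)=\langle\log|a|\rangle_\varrho\ge\langle\log|a|\rangle_1-\log4\ge\frac{\log m}{q-2}-c.\qquad∎$$
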